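# Peak Density and Capacity Set the Information Required for Precise Undirected Navigation in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swimming microbe can choose when to turn, and perhaps how far, but often not which way. We ask how much information such an undirected controller needs to hold a diffusing heading near a target. We allow instantaneous turns and arbitrary memory, and measure information by the steady-state transfer entropy rate from heading to commands. The passive entropy rate gives a lower bound of order $D/\epsilon$, where $D$ is the rotational diffusivity and $\epsilon$ the fractional loss of speed. We prove that in three dimensions the true minimum is asymptotic to $(D/\epsilon)\ln\ln(1/\epsilon)$ as $\epsilon\to0$, with constant exactly one. In higher dimensions the extra factor is a single logarithm, while in the plane it is bounded. For a continuous, compactly supported target shape of shrinking width, the leading cost is set by the peak density in three dimensions and by an electrostatic capacity in higher dimensions. Explicit protocols match these lower bounds. We also show that, in the plane and at low speed, bursts of tumbles with one bit of memory outperform every Run-Reverse strategy.

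---

Holding a noisy system in place takes a steady supply of information. For linear systems the amount is well understood [1,2]. Leighton et al. [3] recently gave a bound for nonlinear stochastic systems: the transfer entropy rate from state to control is at least the passive entropy rate $\dot S_p$, the rate at which entropy would grow if control were switched off. When the passive dynamics are state-independent and any displacement is available, a time-reversal protocol attains this bound.

Many controllers cannot choose their displacements. A tumbling bacterium, or a swimmer with a random roll angle, turns in a direction it does not select. Betancourt et al. [4] optimized such undirected strategies in two and three dimensions, without memory. Ref. [3] showed that Run-Reverse reaches the planar bound at low information, and left open what memory can do at higher rates. Other work relates speed to transfer entropy in particular sensing models [5–7], or studies stabilizability under random actuation directions [8]. We know of no lower bound beyond $\dot S_p$ that covers all undirected strategies with memory.

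In this Letter we find the exact high-precision cost of undirected navigation in three or more dimensions. It exceeds the passive entropy bound by an unbounded factor, and it depends on a different feature of the target distribution. We then determine the high-precision cost of Run-and-Tumble, and show that memory changes the ranking of strategies at low information.

*Undirected Control.—* The heading $x$ of a swimmer in $n+1$ dimensions lies on the unit sphere $S^n$. Let $\theta$ be its angle from the target direction, and let $z\in\mathbb R^n$ be its normal coordinates about that direction, so that $|z|=\theta$. The passive dynamics are Brownian motion with generator $D\nabla^2$. Densities on the sphere are taken relative to the uniform probability measure.

The controller acts at time intervals $\delta$. Its command $u_k$ may be any randomized function of the headings $x_{\le k}$ and the earlier commands $u_{<k}$. A command fixes the distribution of a turn angle $\alpha_k\in[0,\pi]$, and may carry any additional label. The heading moves through $\alpha_k$ along a great circle *in a uniformly random direction*, and then diffuses for time $\delta$. Runs ($\alpha=0$), reversals ($\alpha=\pi$), and tumbles (a uniform new heading) are all allowed.

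We assume the joint process is stationary, with heading density $\rho$, and define

$$\dot I=\delta^{-1}\,I[u_0;x_{\le0}\mid u_{<0}].\tag{1}$$

Information is counted to the command, not to the realized displacement. Ref. [3] uses the same convention for tumbles and for controllers with an explicit state. Its bound holds here (SI Sec. I):

$$\dot I\ge\dot S_p[\rho]=D\,\langle|\nabla\ln\rho|^2\rangle_\rho.\tag{2}$$

*Information Limit at High Precision.—* Fix a continuous, compactly supported probability density $\varphi$ on $\mathbb R^n$. A family of protocols *holds the shape* $\varphi$ if, as the width $b\to0$, the variable $z/b$ converges to $\varphi$ in distribution and in second moment, and $D\delta/b^2\to0$. When $\varphi$ has finite Fisher information, the passive entropy rate of this shrinking target is of order $D/b^2$.

Our first main result is that the least information rate needed to hold the shape $\varphi$ is

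$$\dot I\simeq\frac{D}{b^2}\times\begin{cases}4\pi\,(\max\varphi)\,\ln\ln(1/b),&n=2,\\[2pt] n\,\mathcal C[\varphi]\,\ln(1/b),&n\ge3.\end{cases}\tag{3}$$

Precisely, every such family needs at least $1-o(1)$ times the right-hand side, and some family needs at most $1+o(1)$ times it. The capacity is

$$\mathcal C[\varphi]=\inf\Big\{\int\nu:\ \nu\ge0,\ G\nu\ge\varphi\Big\},\tag{4}$$

where $G=(-\nabla^2)^{-1}$ is the Coulomb kernel on $\mathbb R^n$ and $\nu$ is smooth with compact support. It is the least charge whose potential covers the target. Unlike the Fisher information in Eq. (2), neither coefficient in Eq. (3) penalizes sharp edges.

The lower bound is derived in End Matter and SI Secs. II–III. Undirected turns cannot push the heading inward on average, so maintaining a narrow peak forces occasional long excursions. We show that a controller must pay for each excursion in proportion to the logarithm of its size.

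*Optimal Control Protocols.—* Equation (3) is attained by *shaking*, that is, by small random turns that run the passive diffusion forward at high speed. For $n=2$ the controller repeatedly chooses between a short run and a shake, running with probability $\varphi(z/b)/\max\varphi$. Its commands reveal only how many shakes separate successive runs.

This number behaves like the return time of a planar random walk, whose tail decays as $1/\ln k$ [9]. The sphere cuts the tail off near $k=b^{-2}$, which leaves an entropy of order $\ln\ln(1/b)$. For $n\ge3$ the walk escapes with positive probability, and each escape costs $n\ln(1/b)$ nats to repair. SI Sec. IV analyzes both protocols.

*Navigation up a Sensory Gradient.—* Now let performance be the scaled up-gradient speed $v=\langle\cos\theta\rangle$, and define

$$\dot I_{\min}(\epsilon)=\liminf_{\delta\to0}\ \inf\{\dot I:\ v\ge1-\epsilon\}.$$

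No restriction is placed on the shape of $\rho$. Our second main result is the following table.

| Space | Bound from Eq. (2) | All undirected protocols | Runs and tumbles only |
|---|---|---|---|
| Plane, $n=1$ | $\frac12$ | between $\frac12$ and a constant | $\frac1{12}\ln\frac1\epsilon$ |
| Three dimensions, $n=2$ | $2$ | $\ln\ln\frac1\epsilon$ | $\frac12\ln\frac1\epsilon$ |
| $n\ge3$ | $\frac{n^2}2$ | $\frac{n(n-2)}4\ln\frac1\epsilon$ | $\frac{n^3}{4(n+2)}\ln\frac1\epsilon$ |

**Table I.** Minimum information rate in units of $D/\epsilon$, up to factors $1+o(1)$ as $\epsilon\to0$. Both protocol classes allow arbitrary memory.

The protocols behind the last two columns observe only $\cos\theta$, while the lower bounds allow the full heading to be observed. Thus no amount of memory brings a three-dimensional undirected swimmer within a constant factor of Eq. (2) as $\epsilon\to0$. In the plane and in three dimensions, Run-and-Tumble is in turn worse than the optimum by an unbounded factor.

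The obstacle is the actuator rather than the sensor. Suppose a planar agent applies and remembers *signed* turns, and observes $\cos\theta$ without noise. The time-reversal protocol of Ref. [3] is $d\theta^c=2D\,\partial_\theta\ln\rho\,dt+\sqrt{2D}\,dW^c$. Under it the quadratic covariation satisfies $d[\cos\theta,\theta^c]=-2D\sin\theta\,dt$, so the observed past determines $\sin\theta$. This agent can therefore implement the protocol and attain the full frontier at every information rate. The mechanism resembles the weathervane motion discussed in Ref. [4].

*Memory at Low Information.—* Let $\rho$ be a smooth positive density, and choose a rate $r$ such that $\mu=\rho+(D/r)\nabla^2\rho$ is positive. In SI Sec. VI we construct a protocol that tumbles in bursts and remembers only its previous command. In the limit of fast, long bursts it holds $\rho$ with

$$\dot I\le\dot S_p[\rho]+r\,\langle\ln\mu\rangle_\mu.\tag{5}$$

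For $\rho=1+(n+1)v\cos\theta$ with $v<1/(n+1)$, the choice $r=nD$ makes $\mu$ uniform. Tumbles alone then saturate Eq. (2). Without memory, by contrast, planar Run-and-Tumble needs twice the information of Run-Reverse at low speed [4].

At the next order, tumbles do strictly better. In the plane, as $v\to0$,

$$\frac{\dot I}{D}\le2v^2+\tfrac{25}{17}v^4+O(v^6)\ \ \text{(tumble bursts)},\qquad \frac{\dot I}{D}\ge2v^2+2v^4-O(v^5)\ \ \text{(any Run-Reverse)},\tag{6}$$

where the second inequality allows arbitrary memory. The leading-order optimality of Run-Reverse shown in Ref. [3] stands. The accompanying statement that a saturating protocol must turn only by $\pi$ does not.

*Discussion.—* For undirected turning in three or more dimensions, Eq. (3) gives the exact factor by which the passive entropy bound can be improved at high precision. The extra cost comes from undoing the spread that the controller's own turns create.

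These laws are asymptotic and assume instantaneous turns. The three-dimensional expression overtakes the passive one only for $\epsilon$ below about $6\times10^{-4}$. It is therefore a statement about the limits of control, and not a prediction for bacteria, for which Eq. (5) is the more relevant result. We have not determined the planar constant in Table I, or the frontier at intermediate information. The effect of a time cost per turn also remains open.

## End Matter

Here we prove the inequality behind our lower bounds for $n\ge2$. Let $g\ge0$ be a nonzero, compactly supported Lipschitz function on $\mathbb R^n$. Consider any family of protocols for which, as $b\to0$,

$$D\delta=o(b^2),\qquad\langle\theta^2\rangle=O(b^2),\qquad\langle g(z/b)\rangle\ge\gamma-o(1),$$

with $\gamma>0$. We show that

$$\dot I\ge(1-o(1))\,\frac{D\gamma}{b^2}\times\begin{cases}4\pi\ln\ln(1/b)\big/\!\int g,&n=2,\\[2pt] n\ln(1/b)\big/\max Gg,&n\ge3.\end{cases}\tag{7}$$

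Fix $0<\eta\le1$. We study a window of $w$ steps, from just before turn $0$ to just before turn $w$. Its duration $h=w\delta$ is chosen so that $Dh=(1+o(1))\eta b^2$, and $\theta_h$ denotes the final angle. Constants $C$ may depend on $n$, $g$, and the second-moment bound. Constants $C_\eta$ may also depend on $\eta$.

*Replaying the turns.—* Write $a_k=(u_k,\alpha_k)$. The angle $\alpha_0$ depends only on $u_0$, and $u_0$ is independent of $\alpha_{<0}$ given $(x_{\le0},u_{<0})$. Hence

$$I[a_0;x_{\le0}\mid a_{<0}]=I[u_0;x_{\le0}\mid a_{<0}]\le I[u_0;x_{\le0},\alpha_{<0}\mid u_{<0}]=\delta\dot I.\tag{8}$$

Let $P$ be the true law up to the end of the window. Let $Q$ agree with $P$ on $(x_{\le0},a_{<0})$, but draw each later $a_k$ from $P(a_k\mid a_{<k})$, ignoring the heading. The chain rule and Eq. (8) give $D_{\rm KL}(P\|Q)\le h\dot I$. Comparisons with an open-loop reference law also underlie the bounds of Ref. [10].

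Given the angles, let $M$ be the maximum of the transition density across the window when these turns are applied without feedback. Under $Q$, conditional on all the $a_k$, the final heading has density at most $M$. Therefore $\langle e^{-\theta_h^2/b^2}/M\rangle_Q\le Cb^n$. Apply the Gibbs inequality $D_{\rm KL}(P\|Q)\ge\langle Y\rangle_P-\ln\langle e^Y\rangle_Q$ with $Y=-\theta_h^2/b^2-\ln M$ to obtain

$$h\dot I\ge\Big\langle\ln\frac1{Mb^n}\Big\rangle-C.\tag{9}$$

From here on, all probabilities refer to $P$.

*Many turns spread the replay.—* Spherical harmonics of degree $l$ have Laplacian eigenvalue $-\lambda_l$, with $\lambda_l=l(l+n-1)$, and multiplicity at most $C(1+l)^{n-1}$. A turn by $\alpha$ multiplies them by the normalized Gegenbauer polynomial $\Lambda_l(\alpha)$. SI Sec. II gives a constant $\kappa>0$ such that

$$|\Lambda_l(\alpha)|\le(1+\lambda_l\sin^2\alpha)^{-\kappa}.\tag{10}$$

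For $0<s\le1$, count the turns at scale $s$ by

$$N_s=\sum_{k=0}^{w-1}\min\big(1,\ \sin^2\alpha_k/s^2\big).$$

Bernoulli's inequality gives $\prod_k(1+\lambda_l\sin^2\alpha_k)\ge(1+\lambda_ls^2)^{N_s}$. Expanding the transition density in harmonics then yields

$$M\le C\sum_l(1+l)^{n-1}e^{-Dh\lambda_l}(1+\lambda_ls^2)^{-\kappa N_s}.$$

With $m=n/\kappa$, it follows that

$$M\le C_\eta b^{-n}\ \text{ always},\qquad M\le Cs^{-n}\ \text{ if }N_s\ge m.\tag{11}$$

*Escapes are frequent.—* To allow for reversals, put $\bar\theta=\min(\theta,\pi-\theta)$ and $\bar\alpha=\min(\alpha,\pi-\alpha)$. On functions that are even under $x\to-x$, a turn by $\alpha$ acts as a turn by $\bar\alpha$.

Take $R\le1/4$ large enough that the cap $\theta<R$ contains the support of $g(z/b)$. Let $\tau$ be the first time at which $\bar\theta\ge R$, and let $p_R$ be the probability that this happens within the window.

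Let $\Gamma$ be the radial fundamental solution on the sphere, with $\Gamma'(\theta)=1/(|S^{n-1}|\sin^{n-1}\theta)$ and $\Gamma(\pi/2)=0$. Define

$$f(x)=\int\Gamma(\operatorname{dist}(x,x'))\,g(z'/b)\,dx'+\text{const},$$

using Riemannian volume. Then $\nabla^2f=g(z/b)\ge0$ on the cap $\theta\le3R$. Choose the constant so that $f$ has minimum zero on this cap, and call its maximum there $F$.

For $n=2$ we have $\Gamma=(2\pi)^{-1}\ln\theta+O(1)$ on $(0,\pi/2]$. For $n\ge3$, $-\Gamma$ is nonnegative there and asymptotic to the Coulomb kernel as $\theta\to0$. Rescaling the integral gives, uniformly in $R$,

$$F\le b^2\times\begin{cases}\dfrac{\int g}{2\pi}\,\big[\ln(R/b)+C\big],&n=2,\\[6pt] \max Gg+o(1),&n\ge3.\end{cases}\tag{12}$$

Let $\hat f$ be the even function that equals $f$ on $\theta<R$ and equals $F$ on $\bar\theta\ge R$. Before time $\tau$, no turn decreases $\hat f$ on average:

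- If $\bar\alpha\le2R$, this follows from the sub-mean-value property of $f$, since $\hat f\ge f$ on the cap $\theta\le3R$.
- If $\bar\alpha>2R$, the heading lands where $\hat f=F$.

Between turns, Dynkin's formula applies. Thus $\hat f(x_t)-D\int_0^tg(z_{t'}/b)\,dt'$, stopped at $\tau$, is a submartingale.

By stationarity, the mean increase of the stopped $\hat f$ over the window is at most $Fp_R$. Also, $\langle g(z_t/b)\rangle\ge\gamma-o(1)$ between steps, because $g$ is Lipschitz and $D\delta=o(b^2)$. Hence $Fp_R\ge Dh\,[\gamma-o(1)-p_R\max g]$, or

$$p_R\ge\frac{Dh\,(\gamma-o(1))}{F+Dh\max g}.\tag{13}$$

*Returns need many turns.—* Let $\psi=(\sin^2\theta+s^2)^{-1/4}$, with $b\le s\le1$. Along any unit-speed geodesic, $|(\sin^2\theta)'|\le2\sin\theta$ and $|(\sin^2\theta)''|\le2$. Therefore

$$|(\ln\psi)'|\le\frac1{2s},\qquad|\psi''|\le\frac{2\psi}{s^2}.$$

In particular $\nabla^2\psi\le C\psi/s^2$. A turn with $\sin\alpha\le s$ multiplies the mean of $\psi$ by at most $1+C\sin^2\alpha/s^2$, because the linear Taylor term averages to zero.

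For an arbitrary turn, let $\phi$ be the angle between the direction of the turn and the direction to the target. The law of cosines gives $\cos\theta'=\cos\theta\cos\alpha+\sin\theta\sin\alpha\cos\phi$. By Cauchy–Schwarz, $\sin\theta'\ge\sin\theta\sin\phi$. The turn therefore multiplies the mean of $\psi$ by at most $\langle(\sin\phi)^{-1/2}\rangle$, which is finite for $n\ge2$. This step fails in the plane.

It follows that $\psi(x_t)\exp[-CN_s(t)-CDt/s^2]$ is a supermartingale, where $N_s(t)$ counts the turns made so far. Start it at time $\tau$, when $\psi\le(\sin R)^{-1/2}$. Since $Dh/s^2\le2$, and $\psi\ge(2s^2)^{-1/4}$ wherever $\sin\theta\le s$, Markov's inequality gives

$$P(\text{escape},\ N_s<m,\ \sin\theta_h\le s)\le C\sqrt{s/R}\;p_R.$$

The second-moment bound gives $P(\sin\theta_h>s)\le Cb^2/s^2$. Taking $R=Ks$, with $K$ a large constant, we obtain

$$P(N_s\ge m)\ge\big(1-C/\sqrt K\big)\,p_{Ks}-Cb^2/s^2.\tag{14}$$

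*Summing over scales.—* Put $s=be^y$, for $0\le y\le L=\ln(1/4Kb)$. By Eq. (11), the variable $\ln(C_\eta/Mb^n)$ is nonnegative, and it is at least $ny$ whenever $N_s\ge m$. Integrating its tail and using Eqs. (9) and (14),

$$h\dot I\ge n\big(1-C/\sqrt K\big)\int_0^Lp_{Kbe^y}\,dy-C_\eta.$$

Equations (12) and (13) bound the integrand:

$$p_{Kbe^y}\ge\frac{2\pi\eta\,(\gamma-o(1))}{(\int g)\,(y+\ln K+C)}\quad(n=2),\qquad p_{Kbe^y}\ge\frac{\eta\,(\gamma-o(1))}{\max Gg+\eta\max g}\quad(n\ge3).$$

The integral is thus of order at least $\ln L$ for $n=2$, and $L$ for $n\ge3$. Divide by $h$ and let $b\to0$, then $K\to\infty$ and $\eta\to0$. This proves Eq. (7).

## Supplementary Information

### I. The Passive Entropy Bound for Undirected Turns

This section adapts the argument of Ref. [3]. Let $x_0^+$ be the heading just after turn $0$, and let $S$ denote entropy. Stationarity gives $S[x_0\mid u_{<0}]=S[x_1\mid u_{\le0}]$. A turn preserves the uniform measure, so it cannot lower entropy. Hence

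$$\delta\dot I\ge S[x_0\mid u_{<0}]-S[x_0\mid u_{\le0}]\ge S[x_1\mid u_{\le0}]-S[x_0^+\mid u_{\le0}].$$

The right-hand side is the mean passive entropy rate of the conditional density, integrated over the step. The functional $\dot S_p$ is convex and does not increase under diffusion. The right-hand side is therefore at least $\delta\dot S_p[\rho]$, which proves Eq. (2).

Integration by parts gives $nv=\int\nabla\rho\cdot\nabla\cos\theta$. Cauchy–Schwarz then yields $\dot S_p\ge Dn^2v^2/(1-v^2)$. The densities $\rho\propto e^{k\cos\theta}$ attain this asymptotically as $k\to\infty$, giving the first column of Table I.

### II. Bounding the Eigenvalues of a Turn

For $n=2$, an explicit form of Eq. (10) is due to Martin [11]. We prove it for all $n\ge2$. By symmetry take $\alpha\le\pi/2$ and $l\ge1$, and drop the index $l$.

Szegő's estimate [12] implies $|\Lambda|\le C(l\alpha)^{-(n-1)/2}$ for $l\alpha\ge1$. Hence $|\Lambda|\le(1+\lambda\alpha^2)^{-1/8}$ once $\lambda\alpha^2$ exceeds some constant $A\ge1$.

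For the remaining range, use the eigenvalue equation in the form

$$-\Lambda'(\alpha)=\lambda\int_0^\alpha\Lambda(\beta)\Big(\frac{\sin\beta}{\sin\alpha}\Big)^{n-1}d\beta.$$

Since $|\Lambda|\le1$, we have $|\Lambda'|\le\lambda\alpha$. So for $\lambda\alpha^2\le1$ we have $\Lambda\ge1/2$, and then $|\Lambda'|\ge\lambda\alpha/2n$.

The function $E=\Lambda^2+\Lambda'^2/\lambda$ starts at $1$ and satisfies $E'=-2(n-1)\cot\alpha\,\Lambda'^2/\lambda\le0$. For $\lambda\alpha^2\le1$ this gives $E'\le-c\lambda\alpha$ for some $c>0$. Thus $\Lambda^2\le1-\frac c2\min(1,\lambda\alpha^2)$ throughout. For $\lambda\alpha^2\le A$ this implies $|\Lambda|\le(1+\lambda\alpha^2)^{-c/4A}$. Equation (10) follows, since $\sin\alpha\le\alpha$.

### III. Deriving Lower Bounds for Shapes and Speeds

For a family holding the shape $\varphi$, Eq. (7) applies with $\gamma=\int g\varphi$. When $n=2$, concentrating $g$ near a maximum of $\varphi$ gives the lower bound in Eq. (3).

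When $n\ge3$, take any $0<q<\mathcal C[\varphi]$ and let $B$ be the support of $\varphi$. The potentials $G\nu$ with $\int\nu=q$, restricted to $B$, form a convex set. This set misses the open convex set of continuous functions exceeding $\varphi$ on $B$. Hahn–Banach separation gives a probability measure $\Pi$ on $B$ such that

$$0<\int G\nu\,d\Pi\le\int\varphi\,d\Pi\qquad\text{for all such }\nu.$$

Let $\xi$ be an even mollifier, let $\nu$ range over translates of $q\xi$, and put $g=\xi*\Pi$. Then $q\max Gg\le\int\varphi\,d\Pi$. As $\xi$ narrows, $\int g\varphi\to\int\varphi\,d\Pi$. Thus $\sup_g\int g\varphi/\max Gg\ge q$, which completes the lower bound in Eq. (3).

For Table I, suppose $v\ge1-\epsilon$. Take $b^2=4\epsilon$ and $g=(1-|z|^2)_+$. Since $(1-\cos\theta)/\theta^2$ is decreasing,

$$g(z/b)\ge1-\frac{1-\cos\theta}{1-\cos b}.$$

We may therefore take $\gamma=1/2$. Also $\langle\theta^2\rangle\le\pi^2\epsilon/2$. For $n=2$ we have $\int g=\pi/2$, and for $n\ge3$ we have $\max Gg=1/[4(n-2)]$. Substituting into Eq. (7) gives the lower bounds in the second column.

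### IV. Shaking Protocols

Let $Dh=\eta b^2$, with $h$ a multiple of $\delta$. A *move* is either a run of duration $h$ or a shake. A shake lasts one step, and its angle is distributed as the distance diffused in time $h-\delta$. Both kinds of move apply the same heat kernel to the heading. We take $\delta$ so small that time spent outside runs is negligible, including in the second moment.

The commands in this section and the next form a stationary ergodic sequence of cycles, with labels marking their boundaries. Equation (1) is at most the entropy rate of the commands. Abramov's formula [13] then gives

$$\dot I\le\frac{\text{entropy of the commands in one cycle}}{\text{mean cycle duration}}.\tag{S1}$$

**The cases $n=1,2$.** At each move, run with probability $\chi=\varphi(z/b)/\max\varphi$, and otherwise shake. Indexed by moves, the heading is a random walk with uniform stationary law. Runs therefore start from the density proportional to $\chi$, and the steady shape tends to $\varphi$ as $b\to0$ and then $\eta\to0$.

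Let $T$ be the number of moves from one run to the next. By Eq. (S1), $h\dot I$ is at most the entropy $H(T)$. Kac's lemma gives $\langle T\rangle=1/\bar\chi=O(b^{-n})$, where $\bar\chi$ is the uniform average of $\chi$.

We bound the tail of $T$ by a last-visit argument [9]. Let $c_j$ be the minimum transition density over $j$ moves between points in the support of $\chi$. Condition on a run at move $0$. For $1\le j\le k$, consider the event that move $j$ is a run and the next $k$ moves are not. These events are disjoint, and each has probability at least $c_j\bar\chi\,P(T>k)$. Hence

$$P(T>k)\le\Big(\bar\chi\sum_{j=1}^kc_j\Big)^{-1}.$$

On a complete manifold of nonnegative Ricci curvature, the heat kernel with respect to Riemannian volume is at least $(4\pi Dt)^{-n/2}e^{-\mathrm{dist}^2/4Dt}$ [14]. Thus

$$\bar\chi\,c_j\ge\frac{1-o(1)}{\max\varphi}\,(4\pi\eta j)^{-n/2}e^{-C/\eta j}.$$

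For any $\zeta>0$, comparison with the distribution proportional to $k^{-1-\zeta}$ gives $H(T)\le(1+\zeta)\langle\ln T\rangle+C_\zeta$.

For $n=1$, fix $\eta=1$. Then $P(T>k)\le C/\sqrt k$, so $H(T)=O(1)$ and $\dot I=O(D/\epsilon)$.

For $n=2$ and $\ln k>C_\eta$,

$$P(T>k)\le\frac{4\pi\eta\max\varphi+o(1)}{\ln k-C_\eta}.$$

Use this for $k\le b^{-2}$, and use $P(T>k)\le\langle T\rangle/k$ beyond. Integrating over $\ln k$ gives

$$\langle\ln T\rangle\le\big(4\pi\eta\max\varphi+o(1)\big)\ln\ln(1/b).$$

Letting $\zeta$ and $\eta$ tend to zero slowly proves achievability in Eq. (3).

**The case $n\ge3$.** Choose $\nu$ as in Eq. (4), with mass $q$. Each cycle has two stages.

1. Tumble repeatedly, stopping after each tumble with probability $\nu(z/b)/\max\nu$.
2. Make $k_*$ moves, running with probability $(\varphi/G\nu)(z/b)$ and otherwise shaking.

The number of tumbles is geometric with mean $O(b^{-n})$. The cycle entropy is therefore at most $n\ln(1/b)+O(1)+k_*\ln2$.

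As $b\to0$, the rescaled moves converge to a Gaussian walk started from $\nu/q$. In units of $b^2/D$, the mean time per cycle spent in runs starting near $z$ has density

$$\frac{\varphi}{G\nu}\cdot\frac\eta q\sum_{j<k_*}e^{j\eta\nabla^2}\nu.$$

As $\eta\to0$ and $k_*\eta\to\infty$, this Riemann sum converges uniformly to $\varphi/q$. The steady shape thus tends to $\varphi$, and the mean cycle duration to $b^2/Dq$. Equation (S1), with $q\to\mathcal C[\varphi]$, proves achievability in Eq. (3).

**Speeds.** For $n\ge2$, take radial continuous approximations to $\varphi\propto|z|^{2-n}$ on the unit ball. This shape has $\langle|z|^2\rangle=1/2$, so $\epsilon\simeq b^2/4$. For $n=2$ it has $\max\varphi=1/\pi$. For $n\ge3$ it equals, inside the ball, the potential of a point charge $2(n-2)$. Smoothing the charge and the edge gives $\mathcal C\le2(n-2)+o(1)$. Equation (3) now yields the upper bounds in the second column of Table I.

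### V. Details for Run-and-Tumble

The derivation of Eq. (9) holds for every $n\ge1$ with the commands $u_k$ in place of $a_k$. Take $b^2=\epsilon$, and let $p$ be the probability that the window contains a tumble. In such a window $M=1$, and in any other $M\le C_\eta b^{-n}$. Hence

$$h\dot I\ge\tfrac n2\,p\ln(1/\epsilon)-C_\eta.$$

To bound $p$ we use the quartic test function of event-based control [15]. Put $\ell=1-\cos\theta$, $\beta=2(n+2)\epsilon/n$, and $f=-(1-\ell/\beta)_+^2$. This function is $C^1$, takes values in $[-1,0]$, and has second derivatives of size $O(1/\epsilon)$. From $\nabla^2\ell=n(1-\ell)$ and $|\nabla\ell|^2\le2\ell$,

$$\nabla^2f\ge\frac2\beta\Big[n-\frac{(n+2)\ell}\beta-n\ell\Big].$$

Apply Dynkin's formula up to the first tumble, and use stationarity as in Eq. (13). This gives

$$p\ge\frac{Dh}\epsilon\Big[\frac{n^2}{2(n+2)}-o(1)-Cp\Big].$$

Letting $\epsilon\to0$ and then $\eta\to0$ proves the lower bound in the last column of Table I.

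For achievability we use a threshold rule like those of Refs. [15,16]. Tumble until $\theta\le\zeta b$. Then run, checking at intervals $h$, until $\theta>b$ or $k_*$ intervals have passed. The cycle entropy is $n\ln(1/b)+O(1)$.

Let $b\to0$, and then let $\zeta,\eta\to0$ with $k_*\eta\to\infty$. The rescaled run becomes Brownian motion from the center of the unit ball to its boundary. Dynkin's formula for $|z|^2$ and $|z|^4$ gives a mean duration $b^2/2nD$ and a deficit $\epsilon\simeq nb^2/[4(n+2)]$. Equation (S1) then matches the lower bound.

### VI. Details for Tumble Bursts

Let $\rho_\delta=e^{\delta D\nabla^2}\rho$, and fix $0<c<1/\max\rho$. The protocol has two rules.

- After a tumble, run with probability $c\rho(x)$, and otherwise tumble again.
- After a run step, keep running with probability $(1-r\delta)\rho(x)/\rho_\delta(x)$, and otherwise tumble.

The second probability is at most one for small $\delta$, because $\rho_\delta-(1-r\delta)\rho=r\delta\,[\mu+O(\delta)]>0$.

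These rules preserve the following property: the heading at a decision is uniform after a tumble, and has density $\rho_\delta$ after a run step. In the resulting steady state a fraction $r\delta/(c+r\delta)$ of the steps are tumbles, so the heading density tends to $\rho$. Since $u_0$ depends only on $(x_0,u_{-1})$, we have $\delta\dot I\le I[u_0;x_0\mid u_{-1}]$.

Write $\mathcal K[\rho]=\langle\ln\rho\rangle_\rho$. After a run step, this conditional information is

$$(1-r\delta)\,\mathcal K[\rho]+r\delta\,\mathcal K[\mu+O(\delta)]-\mathcal K[\rho_\delta]=\delta\big(\dot S_p[\rho]+r\mathcal K[\mu]-r\mathcal K[\rho]\big)+o(\delta).$$

After a tumble it is

$$c\,\mathcal K[\rho]+(1-c)\,\mathcal K\Big[\frac{1-c\rho}{1-c}\Big]=c\,\mathcal K[\rho]+O(c^2).$$

Weight the two cases by their frequencies, and let $\delta\to0$ and then $c\to0$. The terms in $\mathcal K[\rho]$ cancel, leaving Eq. (5).

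In the plane, take $r=D$ and $\rho=1+2v\cos\theta+\beta v^2\cos2\theta$. Then $\mu=1-3\beta v^2\cos2\theta$, and

$$\dot S_p/D=2v^2+(2-3\beta+2\beta^2)v^4+O(v^6),\qquad\mathcal K[\mu]=\tfrac94\beta^2v^4+O(v^6).$$

The choice $\beta=6/17$ gives the first inequality in Eq. (6).

Under any Run-Reverse protocol, $\theta$ modulo $\pi$ diffuses freely and so is uniform. Hence $\rho=1+\omega$ with $\omega(\theta+\pi)=-\omega(\theta)$. Writing overbars for uniform averages,

$$\dot S_p/D=\overline{\omega'^2/(1-\omega^2)}\ge\overline{\omega'^2}+\overline{\omega^2\omega'^2}.$$

Write $\omega=2v\cos\theta+\omega_\perp$, so that $\overline{\omega'^2}=2v^2+\overline{\omega_\perp'^2}$. If $\overline{\omega_\perp'^2}\ge2v^4$, the second inequality in Eq. (6) follows from Eq. (2) at once. Otherwise $\omega_\perp=O(v^2)$ in both the $H^1$ and supremum norms. Then $\overline{\omega^2\omega'^2}=2v^4+O(v^5)$, and the inequality follows again.

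Finally, the argument of Eq. (8) shows that recording the realized signed turns cannot raise the information rate. The burst protocol therefore also saturates the bound at leading order in the setting of SI Sec. IX of Ref. [3]. The uniqueness argument given there averages the history-dependent baseline turn rate and the heading separately. In a burst the two are correlated, since the rate is high exactly when the heading is uniform.
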